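# The Price of Changing Quay Crane Numbers Only at Vessel Arrivals and Departures

Claude

*Autonomous unpublished manuscript*

## Abstract

The berth and quay crane model of Türkoğulları, Taşkın, Aras and Altınel lets the number of cranes on a vessel change only when some vessel berths or departs. We show that this rule can exclude every optimal plan, and we determine what is needed to compensate for it when setup costs are left out. Suppose that $q$ cranes have productivity $q^\lambda$, where $0<\lambda\le1$, and that every berthed vessel needs at least $k$ cranes. In continuous time, the smallest speed-up of the cranes that always compensates for the rule is exactly $2-(k/(k+1))^\lambda$. The upper bound comes from an algorithm that works for all nondecreasing concave productivities, keeps berthing times and positions, and delays no departure. With periods of fixed length, the factor is exact for $\lambda=1$; for other $\lambda$ it suffices up to one crane-period of work per vessel, measured at the original speed. We also find the exact worst-case numbers of additional cranes and, in continuous time, of additional change times that compensate for the rule.

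*Keywords:* Berth allocation; crane assignment; malleable jobs; dominance; resource augmentation.

## 1. Introduction

The stay of a vessel at a container terminal depends on the number of quay cranes that serve it. Berth allocation and crane assignment are therefore often planned together (Bierwirth and Meisel, 2015). Every integrated model has to specify when the number of cranes on a vessel may change.

Park and Kim (2003) and Meisel and Bierwirth (2009) permit a change in every period. Zhang et al. (2010) limit the changes made during a stay, and Türkoğulları et al. (2014) permit none. Türkoğulları et al. (2016) take an intermediate course: by their constraints (11)–(12), crane numbers change only when some vessel berths or departs. We call this the *event rule*. They describe the underlying inequalities as dominance relations, but they do not analyze whether anything is lost by imposing them.

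The scheduling literature explains why the rule looks harmless. For a continuously divisible resource and concave processing rates, an allocation can be averaged between consecutive start and end times without loss; see Nattaf et al. (2017). Cranes are indivisible, however. For malleable jobs on indivisible processors, Sadykov (2012) gives a dominant class of schedules for total weighted completion time. Beaumont et al. (2012) make fractional allocations integral by using additional preemptions, which the event rule forbids.

The closest quantitative result that we know of concerns sequential jobs on $m$ machines. The earliest-deadline-first policy reallocates only at releases and completions, and it meets all feasible deadlines at speed $2-1/m$ (Phillips et al., 2002). That result does not cover concave productivities or minimum crane numbers. Measuring a restriction by the speed that offsets it follows Kalyanasundaram and Pruhs (2000). Megow and Zondervan (2026) recently determined this speed for a different restriction, the ban on migration.

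In this work we ask how much faster the cranes must be to offset the event rule. We compare berthing and lateness costs and leave setup costs out. Let the productivity be $q^\lambda$ and let every vessel need at least $k$ cranes. Averaging and rounding down gives the factor $((k+1)/k)^\lambda$, which is infinite for $k=0$. Our main contribution is that the exact factor in continuous time is

$$2-\left(\frac{k}{k+1}\right)^{\lambda}.$$

Table 1 gives some values. Its last column corresponds to the benchmark data of Türkoğulları et al. (2016).

Table 1: Speed factors that offset the event rule in continuous time

| $(k,\lambda)$ | $(0,\text{any})$ | $(1,1)$ | $(1,0.95)$ | $(2,0.95)$ |
|---|---|---|---|---|
| Averaging and rounding down | $\infty$ | 2 | 1.932 | 1.470 |
| Exact factor | 2 | 1.5 | 1.482 | 1.320 |

We use two known tools: the wrap-around rule of McNaughton (1959), and the rounding of extreme points of Lenstra et al. (1990), in the form used by Bezáková and Dani (2005). The new observation is that a vessel which would lose too much by rounding can instead finish early on its own share of the cranes. Its early departure creates one event but destroys a later one, on which other vessels may depend. We repair this without further loss by reordering pieces of the plan in time.

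Section 2 gives the model and a small example. Section 3 presents the algorithm, and Section 4 shows that its factor is best possible. Section 5 treats cranes of unchanged speed, and Section 6 concludes. The proofs are in the Appendix.

## 2. Formulation of the Model

There are $K$ cranes and $V$ vessels. We make the following assumptions.

1. Vessel $i$ has a length, a desired position, an expected arrival time $e_i$, a due time $r_i$ and a workload $w_i>0$.
2. While it is berthed, vessel $i$ has between $\underline k_i$ and $\bar k_i$ cranes, where $0\le\underline k_i\le\bar k_i$ are integers.
3. With $q$ cranes, vessel $i$ receives work at rate $P_i(q)$. The function $P_i$ is nonnegative, nondecreasing and concave on $\{\underline k_i,\dots,\bar k_i\}$, and it is positive for $q\ge1$. We interpolate it linearly between consecutive integers.
4. The cost is a sum, with positive coefficients, of the deviations from the desired positions, the berthing delays and the tardiness of the departures. There are no setup costs.

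A *plan* gives vessel $i$ a position, a stay $[a_i,d_i)$ with $e_i\le a_i<d_i$, and a right-continuous step function $q_i$ on that stay with values in $\{\underline k_i,\dots,\bar k_i\}$. Vessels that are present together do not overlap on the quay, and they use at most $K$ cranes in total. The *work* received by vessel $i$ is

$$W_i=\int_{a_i}^{d_i}P_i(q_i(t))\,dt .$$

The plan is *feasible at speed $\rho$* if $\rho W_i\ge w_i$ for all $i$. It is *feasible* if this holds for $\rho=1$. A vessel is not forced to leave at the moment its workload is met.

The times $a_i$ and $d_i$ are the *events*. An *extra change time* is any other time at which some $q_i$ changes. A plan without extra change times is *event-driven*. A plan is *period-based* if all its events and changes occur at integer times.

Take $P_i(q)=q^\lambda$ with $0<\lambda\le1$. The feasible, period-based, event-driven plans are then those described by constraints (2)–(12) of Türkoğulları et al. (2016), apart from the limits that they place on the ranges of their indices.

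A plan *fits into* a plan $\Pi$ if it has the same positions and berthing times as $\Pi$ and no vessel departs later. Such a plan costs no more than $\Pi$ and lengthens no stay. Finally, put

$$\gamma=\max\left\{1-\frac{P_i(q)}{P_i(q+1)}:\ 1\le i\le V,\ q\in\{\underline k_i,\dots,\bar k_i-1\}\right\},\qquad \sigma=1+\gamma, \tag{1}$$

with $\gamma=0$ if the set is empty. If $P_i(q)=q^\lambda$ and $\underline k_i\ge k$ for all $i$, then $\sigma\le2-(k/(k+1))^\lambda$.

**Example.** Let $K=3$ and $\lambda=1$. Two vessels with disjoint desired positions are expected at time 0 and due at time 5. Each has workload 7 and accepts one or two cranes. Assign the crane numbers $(2,1)$ on $[0,2)$, $(1,1)$ on $[2,3)$ and $(1,2)$ on $[3,5)$. This plan is feasible and has cost zero.

No feasible event-driven plan has cost zero. Both vessels would have to berth at time 0, and neither can leave before time 3.5. One of them has a single crane until then, so it receives at most 6.5 units of work by time 5.

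Now add a third vessel that needs one crane during $[2,3)$ at a free position. The plan above becomes event-driven. Under the event rule, an additional vessel can therefore lower the optimal cost.

## 3. The Conversion Algorithm

Fix a feasible plan $\Pi$, and let $T$ be its last departure time. The algorithm changes only crane numbers and departure times. Throughout this section and its proofs, $T$ counts as an event.

### 3.1. Drafts

A *draft* declares each vessel either *open* or *settled* and gives it a departure time no later than in $\Pi$. The intervals between consecutive events of the draft are its *slots*. For every slot $I$ in the stay of vessel $i$, the draft specifies a real number $z_{iI}\in[\underline k_i,\bar k_i]$, with $\sum_i z_{iI}\le K$ in every slot.

A slot $I$ is *fast* if $z_{iI}>\underline k_i$ for some settled vessel $i$, and *slow* otherwise. A draft must satisfy three conditions.

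- **(D1)** Every open vessel $i$ has $\sum_I|I|\,P_i(z_{iI})\ge w_i$.
- **(D2)** Every settled vessel $i$ has integer values $z_{iI}$, and $\sigma\sum_{I:\,z_{iI}>\underline k_i}|I|\,P_i(z_{iI})\ge w_i$.
- **(D3)** Every fast slot ends with the departure of a settled vessel.

Thus open vessels have not yet used the additional speed, and settled vessels do not depend on slow slots.

In the *initial draft*, all vessels are open, the stays are those of $\Pi$, and $z_{iI}$ is the average of $q_i$ over $I$. Condition (D1) follows from Jensen's inequality, and the other two conditions are vacuous.

### 3.2. Sparse Drafts

Write $g_{iI}=\lfloor z_{iI}\rfloor$. The pair $(i,I)$ is *fractional* if $z_{iI}$ is not an integer, in which case vessel $i$ is open. For such a pair define

$$y_{iI}=|I|(z_{iI}-g_{iI}),\qquad \Delta_{iI}=P_i(g_{iI}+1)-P_i(g_{iI}).$$

The value $z_{iI}$ amounts to $g_{iI}$ cranes throughout $I$ and one more crane for a time $y_{iI}$. Rounding it down loses $\Delta_{iI}y_{iI}$ units of work.

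A draft is *sparse* if each fractional pair can be assigned to its vessel or to its slot so that no vessel and no slot receives two pairs.

**Proposition 1.** *Every draft can be made sparse by changing only the values of fractional pairs.*

### 3.3. Early Departures

For a fractional pair let

$$\tau_{iI}=\frac{w_i}{\sigma P_i(g_{iI}+1)}. \tag{2}$$

This is the time in which $g_{iI}+1$ cranes of speed $\sigma$ complete the entire workload of vessel $i$. The pair is *heavy* if $y_{iI}\ge\tau_{iI}$. The next proposition is the main step.

**Proposition 2.** *If a draft has a heavy pair $(j,I)$, then there is a draft whose settled vessels are $j$ and those settled before.*

### 3.4. The Speed Guarantee

**Algorithm 1**

1. Construct the initial draft.
2. Make the draft sparse by Proposition 1.
3. If there is a heavy pair, apply Proposition 2 and return to Step 2.
4. Round up the fractional pairs assigned to slots, and round down those assigned to vessels. Use the resulting crane numbers throughout each slot.

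**Proposition 3.** *For every feasible plan $\Pi$, Algorithm 1 returns an event-driven plan that fits into $\Pi$, uses at most $K$ cranes and is feasible at speed $1+\gamma$. It runs in polynomial time when $\Pi$, the workloads and the values $P_i(q)$ are listed explicitly as rational numbers.*

The output can be served by noncrossing cranes, since cranes can be handed out in their order along the rail in each slot. Türkoğulları et al. (2016) also require a free berth section for every idle crane, and they assume that vessel $i$ covers at least $\bar k_i$ sections. This requirement can be preserved if $\Pi$ meets it. In each slot, raise the crane numbers until all cranes work or all vessels are at their upper bounds. In the latter case no remaining vessel has fewer cranes than in $\Pi$, and each vessel that has left early frees at least as many sections as cranes.

### 3.5. Periods of Fixed Length

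Algorithm 1 may place a departure inside a period. To avoid this, we round the times (2) up. Let $\delta_i$ be the largest increment $P_i(q+1)-P_i(q)$ in the range of vessel $i$, with $\delta_i=0$ if $\underline k_i=\bar k_i$. For $P_i(q)=q^\lambda$ we have $\delta_i\le1$.

**Proposition 4.** *For every feasible period-based plan $\Pi$, some period-based event-driven plan fits into $\Pi$ and satisfies $W_i\ge w_i/\sigma-\delta_i$ for all $i$. If every $P_i$ is affine on $[\underline k_i,\bar k_i]$, the plan can be chosen with $W_i\ge w_i/\sigma$ for all $i$.*

The second statement covers $\lambda=1$. It also covers every $\lambda$ when $\bar k_i\le\underline k_i+1$ for all $i$.

## 4. The Speed Factor Is Best Possible

Let $P(q)=q^\lambda$, $k\ge0$, $n\ge2$ and $\Delta=P(k+1)-P(k)$. The instance $E(n,k,\lambda)$ has $K=n(k+1)-1$ cranes and $n$ vessels with disjoint desired positions. Each vessel is expected at time 0, is due at time $n$, accepts $k$ or $k+1$ cranes, and has workload

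$$w=nP(k+1)-\Delta .$$

Here $\gamma=\Delta/P(k+1)=1-(k/(k+1))^\lambda$. Giving vessel $i$ only $k$ cranes during $[i-1,i)$, and $k+1$ cranes for the rest of $[0,n)$, yields a feasible period-based plan of cost zero.

**Proposition 5.** *An event-driven plan of cost zero for $E(n,k,\lambda)$ needs speed at least $(1+\gamma)(1-\gamma/n)$.*

*Consequently, consider all instances with $P_i(q)=q^\lambda$ and $\underline k_i\ge k$ for every $i$. In continuous time, the smallest $\rho$ such that every feasible plan has an event-driven replacement of no greater cost, feasible at speed $\rho$, is*

$$\rho=2-\left(\frac{k}{k+1}\right)^\lambda .$$

*For $\lambda=1$, the same holds when both plans are required to be period-based.*

The instance also shows that early departures are essential. If all vessels keep the stay $[0,n)$, one of them has $k$ cranes throughout. For $k\ge1$ the necessary speed then tends to $((k+1)/k)^\lambda$ as $n$ grows, and for $k=0$ no speed suffices.

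## 5. Cranes of Unchanged Speed

### 5.1. Additional Cranes

A terminal might use more cranes instead of faster ones. In that case simple rounding is already optimal in the worst case.

**Proposition 6.** *Suppose that a feasible plan has at most $n$ vessels at the quay at any time. Then there is a feasible event-driven plan with the same positions and stays that uses at most $K+n-1$ cranes. For all $n\ge2$, $k\ge1$ and $\lambda\in(0,1]$, there is an $n$-vessel instance with $P_i(q)=q^\lambda$ and $\underline k_i\ge k$ in which a feasible event-driven plan needs $K+n-1$ cranes to match the optimal cost.*

### 5.2. Additional Change Times

A standard count of the variables of an extreme point gives a weaker rule that is a valid dominance relation.

**Proposition 7.** *In continuous time, every feasible plan can be replaced by a feasible plan with the same positions and stays and at most $V-1$ extra change times. For $V\ge2$ and $k\ge1$, every feasible plan of cost zero for $E(V,k,\lambda)$ has at least $V-1$ extra change times.*

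### 5.3. Deciding Whether the Rule Costs Anything Is NP-hard

**Proposition 8.** *It is strongly NP-hard to decide whether an instance has a feasible event-driven plan of cost zero, even if a feasible plan of cost zero is given. This holds with $\lambda=1$ and crane bounds in $\{1,2\}$, both in continuous time and for period-based plans.*

## 6. Conclusions

Allowing crane numbers to change only at berthings and departures can cut off all optimal plans. When setup costs are left out, the loss is offset in continuous time by the speed factor $1+\gamma$, however long the horizon and however many vessels there are. No smaller factor works in general. These are worst-case statements, and we do not claim that any particular benchmark value of Türkoğulları et al. (2016) is affected.

Three questions remain open. The first is whether the term $\delta_i$ in Proposition 4 can always be removed. The second is the exact factor when late berthing is free, since a vessel can then create an event by berthing late. The third is whether the conversion can also control setup costs.

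## APPENDIX: Proofs of the Propositions

**Proof of Proposition 1.** Fix all the numbers $g_{iI}$, and regard the $y_{iI}$ of the fractional pairs as variables with $0\le y_{iI}\le|I|$. Impose

$$\sum_I\Delta_{iI}\,y_{iI}\ \ge\ w_i-\sum_I|I|\,P_i(g_{iI})\qquad\text{for every open vessel } i, \tag{A.1}$$

$$\sum_i y_{iI}\ \le\ |I|\Big(K-\sum_i g_{iI}\Big)\qquad\text{for every slot } I. \tag{A.2}$$

The sums on the left run over the fractional pairs, and those on the right over all pairs. The current values satisfy these constraints, so they define a nonempty polytope. Choose an extreme point and set $z_{iI}=g_{iI}+y_{iI}/|I|$ for these pairs. The result is a draft: (A.1) gives (D1), (A.2) gives the crane limit, and the settled vessels are unchanged.

The columns of the variables that lie strictly between their bounds are linearly independent. Otherwise the point could be moved in both directions along a dependence. Hence any $p$ of these columns have nonzero entries in at least $p$ rows. By Hall's theorem, each such column can be assigned its own row, in which it is nonzero. The column of $(i,I)$ can be nonzero only in the rows of vessel $i$ and slot $I$, so the draft is sparse. □

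**Proof of Proposition 2.** Let $I=[u,v)$ and $\tau=\tau_{jI}$, so that $0<\tau\le y_{jI}<|I|$.

*Step 1: splitting the slot.* Put $m=K-\sum_i g_{iI}$. The fractional pairs of $I$ satisfy $\sum_i y_{iI}\le m|I|$. Starting at $u$, lay segments of lengths $y_{iI}$ end to end, with the segment of $j$ first, and wrap them onto $I$ modulo $|I|$. No segment overlaps itself, and no point is covered more than $m$ times.

Give vessel $i$ exactly $g_{iI}+1$ cranes on its segment, if it has one, and $g_{iI}$ cranes elsewhere in $I$. This respects the crane limit. Vessel $j$ has $g_{jI}+1$ cranes throughout $I'=[u,u+\tau)$.

Replace $I$ by $I'$ and $I''=[u+\tau,v)$, and take as new values the averages of this allocation over each part. Every vessel keeps its work, since $P_i$ is affine between consecutive integers. A vessel with an integer value on $I$, and in particular every settled vessel, keeps that value on both parts.

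*Step 2: settling the vessel.* Let $b$ be the current departure time of $j$. Make $j$ depart at $u+\tau$ and delete it from all later slots. Set its value to $\underline k_j$ in all its slots before $I'$, and declare it settled.

Vessel $j$ satisfies (D2), because $g_{jI}+1>\underline k_j$ and $\sigma\tau P_j(g_{jI}+1)\ge w_j$. The slot $I'$ ends with the departure of $j$. The slot $I''$ is fast only if $I$ was fast, and then a previously settled vessel departs at $v$. No other slot changes between fast and slow.

We now have a list of slots with the following property:

(∗) The crane limits and (D1)–(D3) hold, every event is a slot boundary, and every slot boundary other than $b$ is an event.

*Step 3: repairing the boundary.* If $b$ is an event, we have a draft. Suppose that it is not, so that $b<T$. Let $J=[b^-,b)$ and $J^+=[b,b^+)$ be the adjacent slots. They contain the same vessels, because no vessel berths or departs at $b$. By (D3), $J$ is slow.

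*Case 1: $J^+$ is slow.* Merge the two slots, and give each vessel the average of its two values, weighted by the slot lengths. The crane limits are preserved, and (D1) is preserved by concavity. Each settled vessel that is present has the value $\underline k_i$ in both slots. Hence (D2) is unaffected and the merged slot is slow. We have a draft.

*Case 2: $J^+$ is fast.* By (D3), the set $S$ of settled vessels that depart at $b^+$ is nonempty. Interchange the two slots, each keeping its length and its values. Thus $J^+$ now starts at $b^-$, and $J$ now ends at $b^+$. Let the vessels of $S$ depart at the new end $b^-+|J^+|$ of $J^+$, and delete them from $J$.

The two slots contained the same vessels, so every stay is still an interval with its original berthing time. Vessels outside $S$ keep their work and their departure times. Vessels in $S$ lose only a slow slot, which does not contribute to the sum in (D2). The slot $J^+$ still ends with the departure of a settled vessel, and $J$ is still slow. The only boundary that may have ceased to be an event is $b^+$. Hence (∗) holds with $b^+$ in place of $b$, and we repeat Step 3.

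Each occurrence of Case 2 moves $J$ one place to the right in a finite list. The process therefore ends with a draft. No departure has been delayed, and $j$ is the only newly settled vessel. □

**Proof of Proposition 3.** Each application of Proposition 2 settles one more vessel. After at most $V$ applications, the algorithm reaches Step 4 with a sparse draft that has no heavy pair.

If a slot $I$ has a fractional pair, then $\sum_i g_{iI}<\sum_i z_{iI}\le K$, and so $\sum_i g_{iI}\le K-1$. At most one pair of $I$ is rounded up, so the crane limit holds. The bounds $\underline k_i$ and $\bar k_i$ are integers and also remain satisfied. Each stay is contained in the corresponding stay of $\Pi$, so vessels do not overlap. The output is therefore an event-driven plan that fits into $\Pi$.

Settled vessels satisfy $\sigma W_i\ge w_i$ by (D2). An open vessel $i$ has at most one pair $(i,I)$ rounded down. This pair is not heavy, so by (1) and (2) the work lost is

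$$\Delta_{iI}\,y_{iI}\ \le\ \Delta_{iI}\,\tau_{iI}=\frac{w_i}{\sigma}\left(1-\frac{P_i(g_{iI})}{P_i(g_{iI}+1)}\right)\le\frac{\gamma w_i}{\sigma}. \tag{A.3}$$

Rounding up loses no work. By (D1), $W_i\ge w_i-\gamma w_i/\sigma=w_i/\sigma$.

There are $O(V)$ slots at all times, and at most $V+1$ linear programs are solved. Every slot boundary lies within the horizon of $\Pi$ and is an integer combination of the original events and at most $V$ numbers of the form (2). The boundaries thus have a common denominator of polynomial length. System (A.1)–(A.2) depends only on the input, these boundaries and the integers $g_{iI}$, so its encoding length is polynomial in every round. The remaining operations of a round take polynomial time. □

**Proof of Proposition 4.** Replace $\tau_{iI}$ by $\lceil\tau_{iI}\rceil$ in the definition of a heavy pair and in the proof of Proposition 2. That proof uses only $0<\tau\le y_{jI}$ and $\sigma\tau P_j(g_{jI}+1)\ge w_j$, so it remains valid. Splitting, interchanging and merging now keep all slot boundaries integral.

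A pair that is not heavy has $y_{iI}<\tau_{iI}+1$. The bound (A.3) therefore increases by at most $\Delta_{iI}\le\delta_i$, which proves the first statement.

Now let every $P_i$ be affine. We maintain the invariant that every product $|I|z_{iI}$ is an integer. It holds in the initial draft, because $\Pi$ is period-based. Splitting preserves it, because all segment lengths and the splitting time are integers. Settling, interchanging and merging also preserve it.

In Proposition 1, replace (A.1) by the requirement that $\sum_I y_{iI}$ be at least its current value. This preserves (D1), since $\Delta_{iI}\ge0$ does not depend on $I$. Up to the signs of its rows, the constraint matrix is now the incidence matrix of a bipartite graph, so it is totally unimodular. The bounds and right-hand sides are integers, and hence the extreme point is integral. The proof of sparsity is unchanged.

At termination, every fractional pair has $y_{iI}\le\lceil\tau_{iI}\rceil-1<\tau_{iI}$. Thus (A.3) holds as it stands. □

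**Proof of Proposition 5.** In a plan of cost zero, all vessels berth at time 0 and leave by time $n$. Let the plan be event-driven and feasible at speed $\rho$, and let $t$ be its first departure time. The vessel that leaves at $t$ gives

$$\rho\,t\,P(k+1)\ge w .$$

Crane numbers are constant on $[0,t)$, and $K<n(k+1)$. Some vessel therefore has only $k$ cranes throughout this interval, and it gives

$$\rho\,\big(nP(k+1)-t\Delta\big)\ge w .$$

Add $\gamma$ times the first inequality to the second. Since $\gamma P(k+1)=\Delta$, we obtain $\rho\,nP(k+1)\ge(1+\gamma)w$. This is $\rho\ge(1+\gamma)(1-\gamma/n)$.

Letting $n\to\infty$ shows that no factor below $2-(k/(k+1))^\lambda$ works for all instances. Proposition 3 shows that this factor suffices. For $\lambda=1$, Proposition 4 shows that it also suffices for period-based plans. □

**Proof of Proposition 6.** Round up every value of the initial draft. No vessel loses work. The total in each slot is an integer smaller than $K+n$, which proves the upper bound.

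For the lower bound, let $P$ and $\Delta$ be as in Section 4, and put $c=\max\{k,n\}$ and $\Delta'=P(c+1)-P(c)$. There are $K=(n-1)k+c+1$ cranes. All $n$ vessels are expected at time 0 and have disjoint desired positions.

- Vessels $1,\dots,n-1$ accept $k$ or $k+1$ cranes, are due at time $2n$, and have workload $nP(k)+nP(k+1)+\Delta$.
- Vessel $n$ accepts $c$ or $c+1$ cranes, is due at time $n$, and has workload $w_n=nP(c)+\Delta'$.

During $[i-1,i)$, for $i=1,\dots,n$, put vessel $i$ at its upper bound and the others at their lower bounds. During $[n,2n)$, give $k+1$ cranes to each remaining vessel, which is possible because $n-1\le c+1$. This plan is feasible and has cost zero.

Consider a feasible event-driven plan of cost zero with any number of cranes. Vessels $1,\dots,n-1$ cannot leave by time $n$. The first departure is therefore that of vessel $n$, at some time $t\le n$, and crane numbers are constant on $[0,t)$. Vessel $n$ has $c+1$ cranes, because $nP(c)<w_n$. Moreover, $\Delta'/P(c+1)=1-(c/(c+1))^\lambda\le1/(c+1)$, so

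$$t\ \ge\ \frac{w_n}{P(c+1)}=n-\frac{(n-1)\Delta'}{P(c+1)}>n-1 .$$

If one of the other vessels had $k$ cranes on $[0,t)$, its work would be at most $nP(k)+nP(k+1)+(n-t)\Delta$, which is less than its workload. Hence all vessels are at their upper bounds on $[0,t)$. This takes $K+n-1$ cranes. □

**Proof of Proposition 7.** Form (A.1)–(A.2) for the initial draft. Delete the row of vessel 1, and choose an extreme point that maximizes the work of vessel 1. All workloads are still met.

Let $c_I$ be the number of variables of slot $I$ that lie strictly between their bounds. Let $N$ be the number of slots with $c_I\ge1$ whose row (A.2) is tight. At an extreme point, the columns of these variables are linearly independent when restricted to the tight rows. Hence

$$\sum_I c_I\le V-1+N .$$

Realize the values in every slot by the wrap-around construction in the proof of Proposition 2. This preserves all work and creates at most $c_I$ change times inside $I$. If the row of $I$ is tight and $c_I\ge1$, the total length of the segments is a multiple of $|I|$. The last segment then ends on the boundary, so there are at most $c_I-1$ such times. In total there are at most $\sum_I c_I-N\le V-1$ extra change times.

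For the lower bound, take a feasible plan of cost zero for $E(n,k,\lambda)$, where $n=V$ and $k\ge1$, so that $0<\gamma<1$. Let $h_i$ be the total time during which vessel $i$ is berthed with $k$ cranes. Feasibility means $d_iP(k+1)-h_i\Delta\ge w$, that is,

$$h_i\le1-\frac{n-d_i}{\gamma}.$$

Let $t=\min_i d_i$. At every time before $t$, some vessel has $k$ cranes. Since every $d_i\le n$,

$$t\ \le\ \sum_i h_i\ \le\ n-\frac{n-t}{\gamma}.$$

As $\gamma<1$, this forces $t=n$, and equality holds throughout. We conclude:

(†) All vessels leave at time $n$. At each time in $[0,n)$ exactly one vessel has $k$ cranes, and each vessel is in this role for a total time of exactly 1.

The vessel in this role changes at least $n-1$ times in $(0,n)$, and this interval contains no event. □

**Proof of Proposition 8.** In 3-PARTITION we are given integers $b_1,\dots,b_{3n}$ with sum $nC$ and $C/4<b_l<C/2$. The question is whether they can be split into $n$ groups of sum $C$. This problem is strongly NP-complete (Garey and Johnson, 1979), and we may assume $n\ge2$.

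Take $E(n,1,1)$ and multiply all times and workloads by $C$. Add one crane and one berthing position. For $l=1,\dots,3n$, add a vessel that desires this position, accepts exactly one crane and has workload $b_l$. It is expected at time $b_1+\dots+b_{l-1}$ and is due at time $b_1+\dots+b_l$. The scaled plan of Section 4 extends to a feasible period-based plan of cost zero.

In every feasible plan of cost zero, each added vessel stays from its expected arrival time to its due time. Together they occupy one crane throughout $[0,nC)$. Hence (†) applies to the original vessels, with all times multiplied by $C$. The intervals between consecutive events therefore have lengths $b_1,\dots,b_{3n}$.

If the plan is event-driven, exactly one original vessel has a single crane throughout each of these intervals. Each original vessel is in this role for a total time $C$, which gives the required partition. Conversely, a partition specifies which original vessel has a single crane in each interval. Giving two cranes to each of the others yields a feasible, period-based, event-driven plan of cost zero. □
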